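\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Secrecy Capacity Formula for the
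Multi-antenna Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Shamai determined the secrecy capacity of the multi-antenna
Gaussian wiretap channel, with fixed and known channel matrices,
under a power-covariance constraint. This note gives a short proof of
their theorem from the Csisz\'ar--K\"orner formula. After one change
of input coordinates, the converse reduces to data processing and the
scalar maximum-entropy bound, and the matching Gaussian rate is a
ratio of two principal minors. The proof covers channel matrices of
any size and rank without a limiting argument.
\end{abstract}

\section{Introduction}

A transmitter with $n_t$ antennas sends a message to a legitimate
receiver in the presence of an eavesdropper. At time $m$ these two
terminals observe
\begin{equation}
\by_r[m]=\bH_r\bx[m]+\bw_r[m],\qquad
\by_e[m]=\bH_e\bx[m]+\bw_e[m].
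\label{eq:channel}
\end{equation}
The real matrices $\bH_r$ and $\bH_e$ are constant and known to
everyone, and each noise sequence is i.i.d.\ $\mathcal{N}(0,\bI)$.
Codewords obey the power-covariance constraint
\begin{equation}
\frac1n\sum_{m=1}^n\bx[m]\bx^t[m]\preceq\bS,
\label{eq:constraint}
\end{equation}
where $\preceq$ is the positive semidefinite order and $\bS$ is
positive definite unless stated otherwise. The secrecy capacity $C$
is the supremum of the rates at which a uniform message $M$ can be
sent, with randomized encoding allowed, so that the error probability
and the leakage $\frac1nI(M;\bY_e^n)$ both tend to zero.

Our starting point is the same as that of Liu and Shamai \cite{LS07}.
It is the general coding theorem of Csisz\'ar and K\"orner
\cite{CK78}, in its standard form for continuous alphabets with an
input constraint:
\begin{equation}
C=\sup\left[I(U;\bY_r)-I(U;\bY_e)\right].
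\label{eq:CK}
\end{equation}
Here $\bY_r=\bH_r\bX+\bW_r$ and $\bY_e=\bH_e\bX+\bW_e$, the noises
are standard Gaussian and independent of $(U,\bX)$, and the supremum
is over all pairs $(U,\bX)$ with $E[\bX\bX^t]\preceq\bS$. The choice
$U=\bX\sim\mathcal{N}(0,\bK_x)$ gives the rate
\begin{equation}
R(\bK_x)=\frac12\log\det(\bI+\bH_r\bK_x\bH_r^t)
-\frac12\log\det(\bI+\bH_e\bK_x\bH_e^t).
\label{eq:R}
\end{equation}
The difficulty is to show that nothing improves on the best such
choice, even when neither output is a degraded version of the other.

Under a total power constraint, this was shown by Khisti and Wornell
\cite{KW10} and by Oggier and Hassibi \cite{OH07}. They minimize the
upper bound $I(\bX;\bY_r|\bY_e)$ over the correlation of the noises
and analyze the resulting saddle point. Liu and Shamai \cite{LS07}
treated the constraint \eqref{eq:constraint} by the channel
enhancement method of Weingarten et al.\ \cite{WSS06}. They use the
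Karush--Kuhn--Tucker (KKT) multipliers at a maximizer of $R$ to build
a degraded channel, solve that channel with an extremal entropy
inequality, and reach general channel matrices by approximation. The
degraded step can be shortened with the worst additive noise lemma
\cite{DC01}, but the other steps remain.

Bustin et al.\ \cite{BLPS09} then found the capacity and an optimal
covariance in closed form, in terms of a generalized eigenvalue
problem. Their proof combines an enhanced channel with the relation
between mutual information and minimum mean-squared error, and it was
extended to general channel matrices in \cite{LLPS09}. Khina et al.\
\cite{KKK15} gave a matrix derivation of the closed form that takes
the optimality of Gaussian inputs as known. Another route to Gaussian
optimality is the factorization method of Geng and Nair \cite{GN12},
applied to secrecy in \cite{GP19}. It requires the existence of an
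optimal distribution and a two-letter argument to identify it.

This note keeps the idea of a stronger receiver from \cite{LS07}, the
eigenvalue problem and optimal covariance from \cite{BLPS09}, and the
classical use of a linear estimate to bound a conditional entropy, as
in \cite{KW10}. The capacity formulas are thus not new. Our
contribution is the short argument connecting these ingredients. We
choose coordinates in which the legitimate output can be simulated
from the eavesdropper's output and a few \emph{scalar} side channels,
and we bound the contribution of each side channel separately.

\section{Capacity Characterization via Scalar Side Channels}

\subsection{Capacity characterization}

The proof is organized around the two positive definite matrices
\begin{equation}
\bA_r=\bS^{-1}+\bH_r^t\bH_r,\qquad \bA_e=\bS^{-1}+\bH_e^t\bH_e.
\label{eq:A}
\end{equation}
We begin with a normalized case, to which every channel will be
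reduced. Write $\log^+\lambda=\log\max\{1,\lambda\}$.

\medskip
\noindent\textbf{Theorem 1:} Suppose that $\bS\succ0$, $\bA_e=\bI$
and $\bA_r=\diag(\lambda_1,\dots,\lambda_{n_t})$. Then the channel
\eqref{eq:channel} under the constraint \eqref{eq:constraint} has
\begin{equation}
C=\max_{0\preceq\bK_x\preceq\bS}R(\bK_x)
=\frac12\sum_{i=1}^{n_t}\log^+\lambda_i.
\label{eq:main}
\end{equation}

The hypothesis does not make the channel a parallel one: none of
$\bS$, $\bH_r^t\bH_r$ and $\bH_e^t\bH_e$ need be diagonal.

\medskip
\emph{Proof of Theorem 1:} For the converse, fix $(U,\bX)$ as in
\eqref{eq:CK} and introduce the side channels
\[
\bZ=\bD\bX+\bW,\qquad
\bD=\diag(d_1,\dots,d_{n_t}),\qquad
d_i=\sqrt{\max\{\lambda_i-1,0\}},
\]
where $\bW\sim\mathcal{N}(0,\bI)$ is independent of
$(U,\bX,\bW_e)$. Stacking $\bY_e$ on $\bZ$ gives $\bG\bX$ plus
standard Gaussian noise, where $\bG$ is $\bH_e$ stacked on $\bD$.
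Since
\begin{equation}
\bH_r^t\bH_r-\bH_e^t\bH_e=\bA_r-\bA_e\preceq\bD^2,
\label{eq:order}
\end{equation}
we have $\|\bH_r\bx\|\le\|\bG\bx\|$ for every $\bx$. The map
$\bG\bx\mapsto\bH_r\bx$, extended by zero on the orthogonal
complement of the range of $\bG$, is therefore a well-defined linear
map $\bT$ of norm at most one. Apply $\bT$ to $(\bY_e,\bZ)$ and add
independent $\mathcal{N}(0,\bI-\bT\bT^t)$ noise. The result is
$\bH_r\bX$ plus standard Gaussian noise independent of $(U,\bX)$, so
by data processing
\begin{equation}
I(U;\bY_r)\le I(U;\bY_e,\bZ).
\label{eq:dp}
\end{equation}

Next, estimate $\bX$ by $\bH_e^t\bY_e$. Because $\bA_e=\bI$, the
error is $\bDelta=\bX-\bH_e^t\bY_e=\bS^{-1}\bX-\bH_e^t\bW_e$, and
\begin{equation}
E[\bDelta\bDelta^t]=\bS^{-1}E[\bX\bX^t]\bS^{-1}+\bH_e^t\bH_e
\preceq\bA_e=\bI.
\label{eq:error}
\end{equation}
Hence the $i$th entry $d_i\Delta_i+W_i$ of $\bZ-\bD\bH_e^t\bY_e$ has
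second moment at most $d_i^2+1=\max\{1,\lambda_i\}$. It follows that
\begin{align}
I(U;\bY_r)-I(U;\bY_e)
&\le h(\bZ|\bY_e)-h(\bZ|\bY_e,U)\label{eq:c1}\\
&\le h(\bZ-\bD\bH_e^t\bY_e)-h(\bW)\label{eq:c2}\\
&\le\sum_i\left[h(d_i\Delta_i+W_i)-h(W_i)\right]
\le\frac12\sum_i\log^+\lambda_i.\label{eq:c3}
\end{align}
Here \eqref{eq:c1} is \eqref{eq:dp} and the chain rule. In
\eqref{eq:c2} we used twice that conditioning reduces entropy,
together with $h(\bZ|\bY_e,U,\bX)=h(\bW)$. In \eqref{eq:c3} we used
subadditivity and the scalar bound
$h(\xi)\le\frac12\log(2\pi eE[\xi^2])$. All terms are finite, since
each output has finite second moments and contains independent
standard Gaussian noise.

It remains to find a feasible $\bK_x$ whose rate equals this bound.
If no $\lambda_i$ exceeds one, take $\bK_x=0$. Otherwise, let the
columns of $\bF$ be the standard basis vectors whose indices satisfy
$\lambda_i>1$, and put
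\begin{equation}
\bK_x=\bF\bB^{-1}\bF^t,\qquad \bB=\bF^t\bS^{-1}\bF.
\label{eq:K}
\end{equation}
The matrix $\bS^{-1/2}\bK_x\bS^{-1/2}$ is symmetric and idempotent,
so $0\preceq\bK_x\preceq\bS$. For $j\in\{r,e\}$, the identity
$\det(\bI+\mathbf{PQ})=\det(\bI+\mathbf{QP})$ gives
\begin{equation}
\det(\bI+\bH_j\bK_x\bH_j^t)
=\det(\bI+\bB^{-1}\bF^t\bH_j^t\bH_j\bF)
=\frac{\det(\bF^t\bA_j\bF)}{\det\bB}.
\label{eq:minor}
\end{equation}
The numerator is $\prod_{\lambda_i>1}\lambda_i$ for $j=r$ and is $1$
for $j=e$. Thus $R(\bK_x)=\frac12\sum_i\log^+\lambda_i$, which
together with \eqref{eq:CK} and \eqref{eq:c3} proves \eqref{eq:main}.
\hfill$\blacksquare$

\medskip
A change of variables now gives the general result. Its second part
is Theorem~2 of \cite{LS07}.

\medskip
\noindent\textbf{Theorem 2:} For all channel matrices $\bH_r,\bH_e$
and every $\bS\succ0$, formula \eqref{eq:main} holds with
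$\lambda_1,\dots,\lambda_{n_t}$ the eigenvalues of $\bA_e^{-1}\bA_r$.
In particular, if the two terminals observe $\bx[m]$ itself in
Gaussian noises of covariances $\bK_r\succ0$ and $\bK_e\succ0$, then
\begin{equation}
C=\max_{0\preceq\bK_x\preceq\bS}\left[
\frac12\log\det(\bI+\bK_x\bK_r^{-1})
-\frac12\log\det(\bI+\bK_x\bK_e^{-1})\right],
\label{eq:canonical}
\end{equation}
and for every maximizer $\bK_x^*$ there are $\bM_1,\bM_2\succeq0$
such that
\begin{equation}
\begin{gathered}
(\bK_x^*+\bK_r)^{-1}+\bM_1=(\bK_x^*+\bK_e)^{-1}+\bM_2,\\
\bK_x^*\bM_1=0,\qquad(\bS-\bK_x^*)\bM_2=0.
\end{gathered}
\label{eq:kkt}
\end{equation}

The equations \eqref{eq:kkt} are the usual first-order conditions for
\eqref{eq:canonical}. They play no part in our proof of the capacity
formula, and are verified in Appendix~\ref{app:kkt}.

\medskip
\emph{Proof of Theorem 2:} Let $\bV=\bA_e^{-1/2}\mathbf{O}$, where
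the orthogonal matrix $\mathbf{O}$ diagonalizes
$\bA_e^{-1/2}\bA_r\bA_e^{-1/2}$. The substitution $\bx=\bV\bx'$
replaces $\bH_j$, $\bS$ and $\bK_x$ by $\bH_j\bV$,
$\bV^{-1}\bS\bV^{-t}$ and $\bV^{-1}\bK_x\bV^{-t}$, and changes
neither $C$ nor the maximum of $R$. It turns $\bA_e$ into
$\bV^t\bA_e\bV=\bI$ and $\bA_r$ into
$\bV^t\bA_r\bV=\diag(\lambda_1,\dots,\lambda_{n_t})$, so Theorem~1
applies. Formula \eqref{eq:canonical} is the case
$\bH_j=\bK_j^{-1/2}$, obtained by whitening the noises.
\hfill$\blacksquare$

\medskip
Other constraints follow at once. If $\bS$ is singular and nonzero,
the input lies in the range of $\bS$. Restricting the channel to that
subspace shows that the first equality in \eqref{eq:main} still
holds, and the case $\bS=0$ is trivial. Under a total power
constraint $P$, the supremum in \eqref{eq:CK} is over
$E\|\bX\|^2\le P$. Applying the result to each such input with
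$\bS=E[\bX\bX^t]$ gives
$C=\max\{R(\bK_x):\bK_x\succeq0,\ \Tr\bK_x\le P\}$.

The converse half of \eqref{eq:CK} is only a convenience in the proof
of Theorem~1. For reliable and secret codes of rate $\rho$, Fano's
inequality gives $n\rho\le I(M;\bY_r^n)-I(M;\bY_e^n)+o(n)$. With
independent side channels at each time, \eqref{eq:dp}, \eqref{eq:c1}
and \eqref{eq:c2} hold for blocks with $U=M$, and \eqref{eq:error}
holds on average over time. The scalar entropy bound and the
concavity of the logarithm then give
$\rho\le\frac12\sum_i\log^+\lambda_i$. So the only coding result
needed is that the Gaussian rates \eqref{eq:R} are achievable.

\subsection{Physical intuition}

Suppose first that the channel is parallel, with powers $s_i$ and
gains $h_{r,i}$ and $h_{e,i}$. Then
$\lambda_i=(s_i^{-1}+h_{r,i}^2)/(s_i^{-1}+h_{e,i}^2)$. For a
full-power Gaussian input, this is the eavesdropper's mean-squared
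error on subchannel $i$ divided by that of the legitimate receiver. A
subchannel is useful exactly when this ratio exceeds one.

A general channel cannot be made parallel, since that would require
diagonalizing the three quadratic forms $\bS^{-1}$, $\bH_r^t\bH_r$
and $\bH_e^t\bH_e$ together. Two positive definite forms can always
be diagonalized together, and the two forms $\bA_r$ and $\bA_e$ are
enough. They are the inverse error covariances of the two terminals
for the input $\mathcal{N}(0,\bS)$. In their difference the term
$\bS^{-1}$ cancels, so \eqref{eq:order} compares the channels
themselves and is valid whatever the input. It says that scalar
observations of gains $d_i$ would let the eavesdropper catch up. By
\eqref{eq:error}, the eavesdropper already knows each coordinate of
\emph{any} admissible input to within unit mean-squared error. The
$i$th observation is therefore worth at most $\frac12\log(1+d_i^2)$.
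The transmitter collects all these amounts with the covariance
\eqref{eq:K}, which is that of $\mathcal{N}(0,\bS)$ conditioned on
the coordinates with $\lambda_i\le1$.

The simulation behind \eqref{eq:dp} is the classical comparison of
linear Gaussian experiments \cite{HT74}. The diagonalization also has
a close counterpart in partial information decomposition, where
Kolchinsky \cite{Kol26} and Sheelo et al.\ \cite{SGP26} use the same
eigenvalue problem to find the least informative Gaussian observation
that dominates two given ones. That extremal problem is posed for a
Gaussian signal. Writing the dominating observation as $(\bY_e,\bZ)$
is what lets \eqref{eq:error} handle an arbitrary pair $(U,\bX)$ here.

Finally, $(\bY_e,\bZ)$ is an enhanced receiver in the sense of Liu
and Shamai, and the saving lies in how it is built. In \cite{LS07}
one starts from an optimal covariance and lowers the legitimate
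receiver's noise. One must then check that the new receiver dominates
both old ones, that the rate is unchanged, and that the covariance is
optimal for the degraded channel. Here we start from the eavesdropper
and add observations. One domination holds by construction and the
other is $\lambda_i-1\le d_i^2$. The converse never refers to an
optimal covariance, and the degraded channel needs no theorem of its
own. Since no channel matrix is inverted, no approximation is needed
either.

\appendix
\section{Proof of the Conditions \eqref{eq:kkt}}
\label{app:kkt}

The argument is standard. Let $\bK_x^*$ be a maximizer in
\eqref{eq:canonical} and set
$\bGamma=(\bK_x^*+\bK_r)^{-1}-(\bK_x^*+\bK_e)^{-1}$. Differentiating
the objective along the segment from $\bK_x^*$ to any feasible
$\bK_x$ gives $\Tr(\bGamma\bK_x)\le\Tr(\bGamma\bK_x^*)$. Split
$\bS^{1/2}\bGamma\bS^{1/2}=\bGamma_+-\bGamma_-$ into its positive and
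negative parts, and define
\[
\bM_1=\bS^{-1/2}\bGamma_-\bS^{-1/2},\qquad
\bM_2=\bS^{-1/2}\bGamma_+\bS^{-1/2}.
\]
Then $\bM_1,\bM_2\succeq0$ and $\bGamma=\bM_2-\bM_1$, which is the
first equation. Now take $\bK_x=\bS^{1/2}\bPi\bS^{1/2}$, where $\bPi$
is the orthogonal projection onto the range of $\bGamma_+$. For this
choice $\Tr(\bGamma\bK_x)=\Tr\bGamma_+=\Tr(\bS\bM_2)$, so the
inequality above reads
\[
\Tr\left((\bS-\bK_x^*)\bM_2\right)+\Tr(\bK_x^*\bM_1)\le0.
\]
A product of two positive semidefinite matrices has nonnegative
trace, and its trace is zero only if the product is zero. This gives
the other two equations. \hfill$\blacksquare$

\end{document}
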